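# The Critical Angle of Passivity-based Semi-autonomous Rotational Navigation: Necessity of Local Stealth for Smooth Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which control architectures let every strictly passive human operator steer a displayed direction on $S^2$, or a displayed attitude on $SO(3)$, to a reference known only to the operator. We consider smooth, finite-dimensional, input-affine architectures whose rest states are exponentially attracting and can be moved in every direction. On $S^2$, the steady-state gain is also assumed to be rotationally symmetric. We identify a critical error angle, which is $90^\circ$ for the standard sine error. If convergence is guaranteed along all motions that stay within some larger angle, then the architecture is locally stealthy. That is, for commands of small total angle applied from rest, the display moves exactly like a single rigid body and carries no feedback from the robots. For analytic architectures this holds for all commands, and it is both necessary and sufficient. The angle is exact, since networks that are not stealthy work up to it. In particular, the $90^\circ$ hypothesis in the stability theorem for the virtual-leader architecture cannot be relaxed by any amount.

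## 1. Introduction

In semi-autonomous navigation, an operator sends a velocity command to a group of robots and watches one quantity that represents the group. An accurate model of the operator is rarely available, so stability is commonly derived from passivity, as in bilateral teleoperation (Anderson and Spong (1989)). For translational motion this approach places no limit on the size of the error. The operator may command and observe only some of the robots, while the others follow through a consensus law (Hatanaka et al. (2017, 2024)).

Terunuma et al. (2026a) carried the approach to $SO(3)$ by coupling the group to a virtual leader. Their theorem assumes that the operator is passive and also keeps the leader within $90^\circ$ of the reference at all times. The second hypothesis has no translational counterpart. One may hope to remove it with a better energy function, coupling law or display.

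Stealthy control addresses a different concern. It uses null-space control (Antonelli et al. (2008)) to hide autonomous motion from the displayed average (Terunuma et al. (2026b)). In its latest form, the average pose on $SE(3)$ obeys the kinematics of one rigid body (Terunuma et al. (2026c)). In these works, stealth is a design choice.

This paper shows that the $90^\circ$ hypothesis and stealth are the only two alternatives, in the sense made precise in Theorem 1. The closest general results are converse passivity theorems, by which a system that is stable against every passive environment must itself be passive (Colgate and Hogan (1988), Stramigioli (2015), Khong and van der Schaft (2018)). Our first lemma is of this kind. Since the reference is unknown to the robots, passivity is needed for all references at once, much as in equilibrium-independent passivity (Hines et al. (2011)). In Euclidean space, many systems have this property. The new fact is that on $S^2$ and $SO(3)$, beyond the critical angle, it fixes the nonlinear input-output map near rest up to one scalar.

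The paper makes three contributions.

i) For every smooth architecture satisfying the nondegeneracy and symmetry conditions of Assumption 1, convergence for all strictly passive operators beyond the critical angle is shown to force local stealth. For analytic architectures, it is equivalent to stealth.

ii) The critical angle is determined exactly for every smooth error profile in the class of Section 2. For pointing tasks it never exceeds $90^\circ$. For full attitude tasks it is $90^\circ$ for the sine error and $180^\circ$ for nondecreasing profiles.

iii) Undirected diffusive networks in which the command rotates only some of the bodies are shown to fail beyond the critical angle, for every smooth display that is correct at synchrony. This class contains the virtual-leader architecture.

## 2. Scenario and Objective

Let $M$ be $S^2$ or $SO(3)$, and let $\hat w$ be the skew-symmetric matrix with $\hat wv=w\times v$. For $y\in M$, set

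$$
\mathcal V_y=y^\perp,\ \ \kappa=1\quad\text{on }S^2,\qquad\quad \mathcal V_y=\mathbb R^3,\ \ \kappa=\tfrac12\quad\text{on }SO(3).
$$

Let $P_y$ be the orthogonal projection onto $\mathcal V_y$. The map $v\mapsto\hat vy$ identifies $\mathcal V_y$ with $T_yM$. The resulting metric has constant curvature $\kappa^2$, and its distance $\theta(y,r)$ is the angle between $y$ and $r$.

If $0<\theta=\theta(y,r)<\pi$, there is a unique unit vector $\xi\in\mathcal V_y$ with $r=\exp(\theta\hat\xi)y$. The error between a display $y$ and a reference $r$ is

$$
e_r(y)=\psi(\theta)\,\xi,\qquad e_r(r)=0.
$$

The *profile* $\psi$ is smooth and odd on $(-\pi,\pi)$, positive on $(0,\pi)$, and satisfies $\psi'(0)>0$. The *sine error* $\psi=\sin$ gives $e_r=y\times r$ on $S^2$ and $e_r=\mathrm{sk}(ry^\top)^\vee$ on $SO(3)$, where $\mathrm{sk}(Q)=(Q-Q^\top)/2$ and $\vee$ inverts the hat map. The latter is the error of Terunuma et al. (2026a), written in the inertial frame.

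The energy function $\Phi_r(y)=\int_0^{\theta(y,r)}\psi(s)\,ds$ is smooth for $\theta<\pi$, and

$$
d\Phi_r(y)[\hat wy]=-e_r(y)^\top w. \tag{1}
$$

Its Hessian on $\mathcal V_y$ is

$$
H(\theta,\xi)=\lambda_1(\theta)\,\xi\xi^\top+\lambda_2(\theta)(I-\xi\xi^\top),\qquad \lambda_1=\psi',\quad \lambda_2=\kappa\psi\cot(\kappa\theta), \tag{2}
$$

with $H=\psi'(0)I$ at $\theta=0$. For $\zeta\in\mathcal V_y$, we also have

$$
e_r(\exp(\hat\zeta)y)=e_r(y)-J_r(y)\zeta+O(|\zeta|^2),\qquad J_r(y)=\{H(\theta,\xi)+\kappa\psi(\theta)\hat\xi\}P_y. \tag{3}
$$

To check (3), write $e_r$ as $\psi(\theta)/\sin\theta$ times the sine error. The first variation of $\theta$ is $-\xi^\top\zeta$. That of the sine error is $(\zeta\times y)\times r$ on $S^2$, and $-\frac12(\mathrm{tr}(Q)I-Q^\top)\zeta$ with $Q=ry^\top$ on $SO(3)$.

We define the *critical angle* as

$$
\alpha_*=\inf\{\theta\in(0,\pi):\ \min(\lambda_1(\theta),\lambda_2(\theta))<0\},
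$$

with $\alpha_*=\pi$ if the set is empty. For the sine error, $\alpha_*=\pi/2$ on both manifolds. On $S^2$, $\alpha_*\le\pi/2$ for every profile. On $SO(3)$, $\alpha_*=\pi$ exactly when $\psi$ is nondecreasing.

We next describe the system that the operator controls. An *architecture* is a system

$$
\dot x=f(x)+g(x)\omega,\qquad y=h(x)\in M, \tag{4}
$$

on a finite-dimensional manifold $X$, together with an initial state $x_0$ such that $f(x_0)=0$. We write $p=h(x_0)$. The state includes all rigid bodies, virtual leaders, filters and controller states. The input $\omega\in\mathbb R^3$ is the spatial angular velocity command, which is taken to be piecewise continuous. The architecture does not depend on $r$.

An *operator* with reference $r$ is a causal system from $y$ to $\omega$. It is *strictly passive* if there are $\varepsilon>0$ and $\beta\ge0$ such that, for every continuous input with $\sup_t\theta(y(t),r)<\pi$, the output is bounded and

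$$
\int_0^T e_r(y)^\top\omega\,dt\ \ge\ \varepsilon\int_0^T|e_r(y)|^2dt-\beta\qquad\forall T\ge0. \tag{5}
$$

**Definition 1.** Let $0<\alpha<\pi$. The architecture is *$\alpha$-navigable* if, for every reference $r$ and every strictly passive operator, each closed-loop solution from $x_0$ that satisfies $\theta(y(t),r)\le\alpha$ for all $t\ge0$ also satisfies $y(t)\to r$.

This is the type of guarantee that Terunuma et al. (2026a) give for errors below $\pi/2$.

**Definition 2.** The architecture is *stealthy* if there is a constant $c\ne0$ such that every solution of (4) from $x_0$ satisfies

$$
\dot y=c\,\hat\omega y. \tag{6}
$$

It is *locally stealthy* if this holds for all commands with $\int|\omega|\,dt<\delta$, for some $\delta>0$.

Local stealth restricts neither the speed nor the duration of the command. With $c=1$, (6) is the attitude part of the law that Terunuma et al. (2026c) impose on the average pose.

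Our objective is to determine which architectures are $\alpha$-navigable for $\alpha>\alpha_*$.

## 3. Necessity of Stealthy Control beyond the Critical Angle

We say that a smooth architecture *settles* if two conditions hold. First, $x_0$ lies on a submanifold $X_0$ of zeros of $f$, which $h$ maps diffeomorphically onto a neighborhood of $p$. Second, $Df(x_0)$ has $\dim X-\dim M$ eigenvalues with negative real part.

By the stable foliation theorem for manifolds of equilibria (Fenichel (1979)), the unforced solution from any $x$ near $x_0$ then converges exponentially to a point of $X_0$, and this point depends smoothly on $x$. Let $q(x)\in M$ be its display. Thus $q$ is the attitude at which the display would settle if the operator let go. It is constant along unforced solutions, so

$$
\dot q=B(x)\omega,\qquad B(x):=Dq(x)\,g(x).
$$

The restriction of $B$ to $X_0$ is the steady-state gain.

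**Assumption 1.**

- The maps $f,g,h$ are smooth, and the architecture settles.
- $B(x_0)$ maps $\mathbb R^3$ onto $T_pM$.
- If $M=S^2$, then $B(x)Qw=QB(x)w$ for all $w$, all $x\in X_0$ near $x_0$, and all rotations $Q$ about $h(x)$.

Throughout this section, Assumption 1 holds and $\alpha\in(\alpha_*,\pi)$ is fixed. Choose $\theta_0<\alpha$ with $\min(\lambda_1(\theta_0),\lambda_2(\theta_0))<0$. There are two cases.

- *Case I:* $\lambda_1(\theta_1)\ne\lambda_2(\theta_1)$ for some $\theta_1\in(0,\alpha)$.
- *Case II:* $\lambda_1=\lambda_2$ on $(0,\alpha)$. By (2), $\psi$ is a positive multiple of $\sin(\kappa\theta)$ there. Since $\lambda_1(\theta_0)<0$, we have $M=S^2$ and $\theta_0>\pi/2$. We set $\theta_1=\theta_0$.

Fix $\alpha_1$ with $\max(\theta_0,\theta_1)<\alpha_1<\alpha$, and let

$$
\mathcal R=\{r\in M:\ \theta(p,r)\le\alpha_1\}.
$$

Near $x_0$, we use coordinates $x=(q,\eta)$ in which $X_0=\{\eta=0\}$. Points of $M$ near $p$ are read in a chart centered at $p$ when needed, so that $x_0=0$. Then

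$$
\dot q=B(q,\eta)\omega,\qquad \dot\eta=A(q,\eta)\eta+G(q,\eta)\omega,\qquad y=q+O(|\eta|),
$$

where $A(0,0)$ is Hurwitz. Let $B^+$ be a smooth right inverse of $B$. We work in a neighborhood $\mathcal N$ of $x_0$ so small that, for $x\in\mathcal N$,

- $\theta(y,r)<\alpha$ and $\theta(q,r)<\alpha$ for all $r\in\mathcal R$;
- every reference within distance $\max(\theta_0,\theta_1)$ of $q$ belongs to $\mathcal R$;
- $\|B^+(x)\{B(q,0)-B(x)\}\|\le1$.

Below, $C$ denotes positive constants. After shrinking $\mathcal N$, a quadratic Lyapunov function for $A(0,0)$ gives a norm with $\frac{d}{dt}|\eta|\le-\mu|\eta|+C|\omega|$ almost everywhere, where $\mu>0$. Also $|\dot q|\le C|\omega|$. Hence there is $\delta_0>0$ such that commands with $\int|\omega|\le\delta_0$ keep the solution from $x_0$ in a compact subset of $\mathcal N$, and

$$
|x(t)|+\int_0^t|\eta|\,ds\le C\int_0^t|\omega|\,ds. \tag{7}
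$$

A *trap* consists of a reference $r$, a strictly passive operator and a neighborhood $\mathcal U$ of $x_0$ with the following property. Every closed-loop solution starting in $\mathcal U$ satisfies $\theta(y(t),r)\le\alpha$ for all $t\ge0$, but $y(t)$ does not tend to $r$. An architecture with a trap is not $\alpha$-navigable.

The first lemma turns one energy-extracting maneuver into a trap. It uses the energy tank idea from passive teleoperation (Franken et al. (2011)).

**Lemma 1.** Suppose that a command $\omega_0$ on $[0,T]$ with $\int|\omega_0|\le\delta_0$, applied from $x_0$, gives $q(T)=p$ and $\int_0^Te_r(y)^\top\omega_0\,dt>0$ for some $r\in\mathcal R$. Then there is a trap whose operator is time invariant and has two scalar states.

*Proof.* By perturbing $r$, we may assume $r\ne p$. Write $e=e_r(y)$, and denote the positive integral by $3E$.

Consider the feedback $\omega=k(y)$, where $k$ is smooth on $M$ and equals $-\gamma B^+(x_0)y$ in the chart near $p$. Its closed-loop Jacobian at $x_0$ is

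$$
\begin{bmatrix}-\gamma I&O(\gamma)\\ O(\gamma)&A(0,0)+O(\gamma)\end{bmatrix}.
$$

Each eigenvalue is either $-\gamma+o(\gamma)$ or close to an eigenvalue of $A(0,0)$. We fix a small $\gamma>0$, so that this feedback makes $x_0$ locally exponentially stable.

Since $q(T)=p$, extending $\omega_0$ by zero brings $x(T)$ as close to $x_0$ as we wish without changing $E$. We may therefore assume the following. From all states near $x(T)$, the feedback $k$ keeps $x$ in $\mathcal N$, drives it uniformly to $x_0$, and gives $\int_0^\infty|e^\top k(y)|\,dt<E$.

By continuous dependence, there is a ball $\mathcal U$ around $x_0$ from which $\omega_0$ keeps $x$ in $\mathcal N$, ends near $x(T)$, and gives $\int_0^Te^\top\omega_0\,dt>2E$. Shrink $\mathcal U$ so that $r$ is outside the closure of $h(\mathcal U)$. Choose $T'>T$ so large that applying $k$ during $[T,T']$ returns all these solutions to $\mathcal U$.

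Define $\omega^*(\tau,y)$ as $\omega_0(\tau)$ for $\tau\in[0,T)$ and as $k(y)$ for $\tau\in[T,T')$, and extend it with period $T'$. Under this law, each period maps $\mathcal U$ into itself and gives $\int e^\top\omega^*dt>E$. Choose $\varepsilon>0$ with $\varepsilon T'\max_{[0,\alpha]}\psi^2\le E$, and set

$$
s(\tau,y)=e^\top\{\omega^*(\tau,y)-\varepsilon e\}.
$$

Along these solutions, $s$ is uniformly bounded and has a nonnegative integral over each period. Its integral over any interval is therefore at least $-b$, for some constant $b\geq0$.

Let $\beta=b+2$ and $\sigma(z)=\min(1,\max(z,0))$. Define an operator with a clock $\tau\in\mathbb R/T'\mathbb Z$ and a tank $z$ by

$$
\begin{aligned}
\omega&=\varepsilon e+\sigma(z)\{\omega^*(\tau,y)-\varepsilon e\},\\
\dot\tau&=1,\qquad \dot z=\sigma(z)\,s(\tau,y)-\max(z-\beta,0),
\end{aligned} \tag{8}
$$

with $\tau(0)=0$ and $z(0)=\beta$. For every input allowed in (5), $z$ is nonnegative, $z$ and $\omega$ are bounded, and $\dot z\le e^\top\omega-\varepsilon|e|^2$. Hence the operator is strictly passive.

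In the closed loop started in $\mathcal U$, we have $\omega=\omega^*$ as long as $z\ge1$. Integrating from the last time at which $z\ge\beta$ shows that $z\ge\beta-b=2$ during this time. Thus $\omega=\omega^*$ forever. The state stays in $\mathcal N$ and returns to $\mathcal U$ after every period, which gives a trap. $\square$

The second lemma determines the steady-state gain and gives an inequality that holds for all references at once.

**Lemma 2.** Suppose that no command satisfies the hypothesis of Lemma 1. Then there are $c\ne0$ and $\delta>0$ such that

$$
B(q,0)w=c\,\hat wq \tag{9}
$$

for $q$ near $p$, and every command from $x_0$ with $\int_0^t|\omega|\le2\delta$ satisfies

$$
W_r(t):=\int_0^te_r(y)^\top\omega\,ds+\frac{\Phi_r(q(t))-\Phi_r(p)}{c}\le0\qquad\forall r\in\mathcal R. \tag{10}
$$

*Proof.* Apply a command $\omega_0$ on $[0,T]$. Let a piecewise continuous $w$ on $[0,1]$ steer the driftless system $\dot{\bar q}=B(\bar q,0)w$ from $q(T)$ to $p$, and suppose that $\int|\omega_0|+2\int|w|\le\delta_0$. For small $\gamma>0$, continue $\omega_0$ on $[T,T+1/\gamma]$ by

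$$
\omega(t)=\gamma\,[I+B^+(x)\{B(q,0)-B(x)\}]\,w(\gamma(t-T)).
$$

The whole command has integral norm at most $\delta_0$, and $q(t)=\bar q(\gamma(t-T))$ holds exactly. In particular, $q$ ends at $p$. On the added interval,

$$
e_r(y)^\top\omega=\gamma\,e_r(q)^\top w+O(\gamma|\eta|).
$$

By (7), the integral of the last term is $O(\gamma)$. Letting $\gamma\to0$ and using the hypothesis, we obtain

$$
\int_0^Te_r(y)^\top\omega_0\,dt+\int_0^1e_r(\bar q)^\top w\,dt\le0\qquad\forall r\in\mathcal R. \tag{11}
$$

First take $T=0$, so that $\bar q$ is a loop at $p$. The input $-w(1-t)$ reverses the loop and changes the sign of the integral. The integral therefore vanishes on every such loop.

Let $q$ be near $p$, and let $B(q,0)w=0$. Consider the loop that goes to $q$, briefly applies $w$ there, and retraces its path. It gives $e_r(q)^\top w=0$ for all $r\in\mathcal R$. These errors span $\mathcal V_q$, so $\hat wq=0$. Consequently, there is a linear map $L(q)$ of $T_qM$, smooth in $q$, with

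$$
\hat wq=L(q)B(q,0)w\qquad\forall w\in\mathbb R^3.
$$

It is onto and hence invertible. By (1), the loop integral is the integral of the one-form $-d\Phi_r\circ L$. Every short smooth curve near $p$ can be followed with $w=B^+\dot{\bar q}$. Thus $d\Phi_r\circ L$ is closed on a neighborhood of $p$ that does not depend on $r\in\mathcal R$.

With the Levi-Civita connection $\nabla$, closedness at $q$ reads

$$
u^\top HLv-v^\top HLu+d\Phi_r[(\nabla_uL)v-(\nabla_vL)u]=0\qquad\forall u,v\in\mathcal V_q.
$$

The two references $\exp(\pm\theta\hat\xi)q$ have the same Hessian and opposite differentials at $q$. Adding their equations shows that $H(\theta,\xi)L$ is symmetric for $\theta\in\{0,\theta_1\}$. The value $\theta=0$ shows that $L$ is symmetric, and so $L$ commutes with $H(\theta_1,\xi)$.

In Case I, it follows that $L$ commutes with every $\xi\xi^\top$. In Case II, $L$ commutes with the rotations of $T_qS^2$ by the third item of Assumption 1. In both cases the symmetric map $L(q)$ is a scalar $\ell(q)$. Closedness now gives $d\ell\wedge d\Phi_r=0$ for all $r\in\mathcal R$. Since $\dim M\ge2$, the function $\ell$ is constant. This proves (9) with $c=1/\ell$.

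By (1) and (9), the second integral in (11) equals $\{\Phi_r(q(T))-\Phi_r(p)\}/c$. If $\int|\omega_0|\le2\delta$ and $\delta$ is small, (7) provides a return path within the allowed norm. This proves (10). $\square$

The third lemma is the main step. A gap between the display $y$ and the settling attitude $q$ absorbs energy for some references and releases it for others. We show that (10) therefore prevents the gap from ever opening.

**Lemma 3.** If (9) and (10) hold, then (6) holds for every command from $x_0$ with $\int|\omega|<\delta$.

*Proof.* Define smooth functions $\zeta(x)\in\mathcal V_q$ and $D(x):\mathbb R^3\to\mathcal V_q$ by

$$
y=\exp(\hat\zeta)q,\qquad B(x)w=c\,(w+Dw)^\wedge q.
$$

It suffices to prove $\zeta=0$ and $D\omega=0$ along the solution. By (1),

$$
\dot W_r=\{e_r(y)-e_r(q)\}^\top\omega-e_r(q)^\top D\omega. \tag{12}
$$

*Step 1: a pointwise bound on the gap.* Fix $t$ with $\zeta(t)\ne0$, and take $r=q(t)$. Continue the command by the constant $v=-\zeta(t)/|\zeta(t)|$ for a time $a\le\delta$. At time $t$, we have $e_r(q)=0$ and $e_r(y)=\psi(|\zeta|)v$. The right side of (12) is Lipschitz in $x$, so (10) gives

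$$
0\ge W_r(t+a)\ge W_r(t)+a\,\psi(|\zeta(t)|)-Ca^2.
$$

Choose $a=\psi(|\zeta(t)|)/(2C)$, having enlarged $C$ so that this value is always at most $\delta$. Since $\psi(|\zeta|)/|\zeta|$ is bounded below by a positive constant, we obtain

$$
|\zeta(t)|^2\le C\,|W_{q(t)}(t)|. \tag{13}
$$

*Step 2: Case II.* Here $e_r(y)$ is a constant multiple of $y\times r$. By (12), $W_r(t)$ is linear in $r\in\mathcal R$. Its mean over the circle $\theta(p,r)=\theta$ is therefore $W_p(t)\cos\theta$. Since $\cos\theta_0<0$, (10) forces $W_p(t)=0$. All the circular means then vanish, and (10) gives $W_r(t)=0$ for every $r\in\mathcal R$. Now (13) gives $\zeta=0$, and (12) gives $D\omega=0$. The remaining steps treat Case I.

*Step 3: the references test every direction.* Fix $w$ and $q$ with $\hat wq\ne0$. We claim that, for all $Z,Y\in\mathcal V_q$,

$$
|Z|+|Y|\le C\max_{r\in\mathcal R}\{-w^\top J_r(q)Z-e_r(q)^\top Y\}, \tag{14}
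$$

where $C$ is locally uniform in $q$. By homogeneity and compactness, it suffices to show that

$$
w^\top J_r(q)Z+e_r(q)^\top Y\ge0\qquad\forall r\in\mathcal R \tag{15}
$$

implies $Z=Y=0$.

Let $u=P_qw/|P_qw|$. Adding (15) for the references $\exp(\pm\theta\hat\xi)q$ and using (3), we get

$$
u^\top H(\theta,\xi)Z\ge0
$$

for $\theta\in\{0,\theta_0,\theta_1\}$ and all unit vectors $\xi\in\mathcal V_q$.

The value $\theta=0$ gives $u^\top Z\ge0$. At $\theta_0$, take $\xi=u$ if $\lambda_1(\theta_0)<0$, and $\xi\perp u$ otherwise. Then $u$ is an eigenvector of $H$ with a negative eigenvalue, so $u^\top Z\le0$. Hence $u^\top Z=0$.

At $\theta_1$, the inequality now becomes

$$
\{\lambda_1(\theta_1)-\lambda_2(\theta_1)\}(u^\top\xi)(\xi^\top Z)\ge0.
$$

If $Z\ne0$, the choices $\xi=(u\pm Z/|Z|)/\sqrt2$ give nonzero values of opposite signs. Thus $Z=0$. Finally, (15) gives $\xi^\top Y\ge0$ for all $\xi$, so $Y=0$.

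*Step 4: a constant command.* Suppose that $W_r(t_0)=0$ for all $r\in\mathcal R$, and that $\omega=w$ is constant on $[t_0,t_1]$. Assume first that $\hat wq(t_0)\ne0$. Set

$$
Z(t)=\int_{t_0}^t\zeta\,ds,\qquad Y(t)=\int_{t_0}^tDw\,ds,\qquad K(t)=\int_{t_0}^t\big(|Z|+|Y|+|\zeta|^2\big)ds.
$$

Insert (3) into (12) and integrate by parts. The time derivatives of $J_r(q)$ and $e_r(q)$ are bounded uniformly in $r\in\mathcal R$, so

$$
W_r(t)=-w^\top J_r(q(t))Z(t)-e_r(q(t))^\top Y(t)+O(K(t)) \tag{16}
$$

uniformly in $r\in\mathcal R$. The two explicit terms depend only on $P_qZ$ and $P_qY$. For $t$ near $t_0$, (10), (14) and (16) therefore give $|P_qZ|+|P_qY|\le CK$.

On $S^2$, the normal components obey the same bound. Indeed, $q^\top\dot Z=0$ gives $q^\top Z=\int_{t_0}^t\dot q^\top Z\,ds$, and likewise for $Y$. Thus $|Z|+|Y|\le CK$ on both manifolds.

Returning to (16), we find $|W_r(t)|\le CK(t)$ for all $r\in\mathcal R$. Then (13) gives $|\zeta|^2\le CK$. Altogether,

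$$
\dot K\le CK,\qquad K(t_0)=0,
$$

so $K=0$ on an interval starting at $t_0$. On this interval, $\zeta=0$, $Dw=0$ and $W_r=0$ for all $r\in\mathcal R$.

While these identities hold, $\dot q=c\hat wq$, and so $|\hat wq|$ is constant. The argument can therefore be restarted at the end of any such interval, and the identities hold on all of $[t_0,t_1]$. If $\hat wq(t_0)=0$, they follow by approximating $w$ with vectors $w'$ for which $\hat w'q(t_0)\ne0$.

*Step 5: general commands.* Since $W_r(0)=0$, induction over the pieces proves (6) for piecewise constant commands. Approximation in $L^1$ gives the integrated form of (6) for all commands with $\int|\omega|<\delta$. $\square$

We can now state the main result.

**Theorem 1.** Consider an architecture (4) satisfying Assumption 1, and let $\alpha_*<\alpha<\pi$.

(a) If the architecture is not locally stealthy, it has a trap whose operator is time invariant and has two scalar states. In particular, every $\alpha$-navigable architecture is locally stealthy.

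(b) If $X,f,g,h$ are real analytic, the following are equivalent.

1. The architecture is $\alpha$-navigable.
2. The architecture is stealthy.
3. The architecture is $\alpha'$-navigable for every $\alpha'\in(0,\pi)$.

*Proof.* If some command satisfies the hypothesis of Lemma 1, there is a trap of the stated kind. Otherwise, Lemmas 2 and 3 give local stealth. This proves (a).

Assume item 1. Fix $w_1,\dots,w_m\in\mathbb R^3$, and let $\varphi^i_t$ be the flow of $f+gw_i$. By (a),

$$
h(\varphi^m_{t_m}\circ\cdots\circ\varphi^1_{t_1}(x_0))=\exp(ct_m\hat w_m)\cdots\exp(ct_1\hat w_1)\,p
$$

for small positive $t_1,\dots,t_m$. Both sides are analytic on the open set where the left side is defined. This set is connected, since one can shrink $t_m$ to zero, then $t_{m-1}$, and so on. The identity therefore holds on the whole set. This gives (6) for all piecewise constant commands, and approximation gives item 2.

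Assume item 2, and consider a closed-loop solution with $\theta(y,r)\le\alpha'<\pi$. By (1) and (6),

$$
c\int_0^Te_r(y)^\top\omega\,dt=\Phi_r(p)-\Phi_r(y(T)),
$$

which is bounded in $T$. By (5), $e_r(y)$ is square integrable. It is uniformly continuous because $\omega$ is bounded, so it tends to zero by Barbalat's lemma. Since $\psi>0$ on $(0,\alpha']$, we have $y\to r$. This proves item 3, which contains item 1. $\square$

**Remark 1.** Under (6), the display can be computed from the operator's own commands. Along motions from rest, it tells the operator nothing about how the robots are keeping up. The theorem does not constrain states that commands cannot reach from rest. The implication from item 2 to item 3 uses only (6), so it also applies to null-space designs that pass the command directly to all bodies.

**Remark 2.** The operator (8) watches the display. If operators may read only the error, let (8) compute $\omega^*$ from an internal copy of (4), started at $x_0$ and driven by $\omega^*$. The operator remains strictly passive, and the solution from $x_0$ is unchanged. Local stealth is therefore necessary for this smaller class of operators as well.

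**Remark 3.** The third item of Assumption 1 is used only in Case II, where it cannot be dropped. Let $x$ lie on a nonspherical ellipsoid, let $y$ be the outward unit normal at $x$, and let $\dot x=\omega\times y$. For the sine error, $\frac{d}{dt}r^\top x=e_r(y)^\top\omega$. This architecture is $\alpha$-navigable for every $\alpha<\pi$, but its gain is not a constant scalar.

## 4. Rigid-body Networks with Partial Access

This section applies Theorem 1 to networks in which only some bodies receive the command, and shows that the angle $\alpha_*$ is exact.

### 4.1 Failure beyond the Critical Angle

Consider $n$ bodies $x_i\in M$, initially synchronized at $p$, with dynamics

$$
\dot x_i=f_i(x)+b_i\,\hat\omega x_i,\qquad b_i\in\{0,1\},\qquad 0<\textstyle\sum_ib_i<n. \tag{17}
$$

The coupling $f$ is smooth and vanishes at synchronized states. At each such state, its linearization is $\dot v_i=\sum_ja_{ij}(v_j-v_i)$, where the weights $a_{ij}=a_{ji}\ge0$ define a connected graph. The display is any smooth map $h$, defined near the initial state, with $h(q,\dots,q)=q$.

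**Corollary 1.** The architecture (17) is not locally stealthy. It has a trap for every $\alpha\in(\alpha_*,\pi)$.

*Proof.* The linearized coupling converges exponentially to the mean of the $v_i$. Hence the architecture settles, and at synchronized states $B(x)w=\rho\,\hat wq$ with $\rho=\frac1n\sum_ib_i\in(0,1)$. Thus Assumption 1 holds.

Suppose that the architecture is locally stealthy. The display stays constant once a small command ends, so $y=q$ along such commands. This gives $c=\rho$.

For small $u,v\in\mathbb R^3$, apply $v/\tau$ and then $u/\tau$, each for a time $\tau$. As $\tau\to0$, the bodies with $b_i=1$ tend to $\exp(\hat u)\exp(\hat v)p$, and the others tend to $p$. A single pulse $w/\tau$ has the same limit if $\exp(\hat w)=\exp(\hat u)\exp(\hat v)$, where

$$
w=u+v+\tfrac12u\times v+O((|u|+|v|)^3).
$$

The two displays must have the same limit, so $\exp(c\hat u)\exp(c\hat v)p=\exp(c\hat w)p$. The second-order terms give $(c^2-c)(u\times v)^\wedge p=0$ for all $u,v$. This contradicts $0<c<1$. Theorem 1(a) completes the proof. $\square$

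The architecture of Terunuma et al. (2026a) is

$$
\dot R_l=k_sR_l\,\mathrm{sk}(R_l^\top\bar R)+\hat\omega R_l,\qquad \dot{\bar R}=k_s\bar R\,\mathrm{sk}(\bar R^\top R_l),\qquad y=R_l,
$$

with the sine error. It is the case $n=2$ of (17). Therefore it is not $\alpha$-navigable for any $\alpha\in(\pi/2,\pi)$ and any $k_s>0$.

Their objective asks only that $\bar R\mathrm e_3\to r\mathrm e_3$, where $\mathrm e_3=[0\ 0\ 1]^\top$. This weaker objective also fails. In Lemma 1, we may perturb $r$ so that $r\mathrm e_3\ne p\mathrm e_3$, and then take $\mathcal U$ as small as we wish. The state returns to $\mathcal U$ after every period.

### 4.2 Navigability up to the Critical Angle

Represent each of $n\ge2$ bodies by a unit vector $x_i$, which is its direction if $M=S^2$ and a unit quaternion if $M=SO(3)$. On a connected graph with weights $a_{ij}=a_{ji}\ge0$, consider the standard consensus law on the sphere (Markdahl et al. (2018)),

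$$
\dot x_i=\sum_ja_{ij}\{x_j-(x_i^\top x_j)x_i\}+b_i\,\omega\cdot x_i. \tag{18}
$$

Here $b_1=1$ and $b_i=0$ otherwise. The term $\omega\cdot x$ means $\omega\times x$ for directions and $\frac12(0,\omega)\otimes x$ for quaternions. All $x_i$ start at the same point, and the display is the direction or attitude of body 1.

The next proof follows the summed energy argument of Terunuma et al. (2026a). It replaces their trace inequality with geodesic convexity, a familiar tool in consensus on manifolds (Tron et al. (2013)).

**Theorem 2.** For $0<\alpha<\pi$, the architecture (18) is $\alpha$-navigable if and only if $\alpha\le\alpha_*$. It is not locally stealthy.

*Proof.* Near its initial state, (18) has the form (17). Corollary 1 gives the last assertion and the failure for $\alpha>\alpha_*$.

Let $\alpha\le\alpha_*$, and suppose that $\theta(y(t),r)\le\alpha$ for all $t$. Put $m=\cos(\kappa\alpha)\ge0$. There is a unit representative $\tilde r$ of $r$ with $\tilde r^\top x_1(t)\ge m$ for all $t$. For quaternions this follows from continuity, because $m>0$.

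Let $z_i=\tilde r^\top x_i-m$. For $i\ne1$,

$$
\dot z_i=\sum_ja_{ij}\{z_j-(x_i^\top x_j)z_i+(1-x_i^\top x_j)m\}.
$$

This is a time-varying linear system in $z_2,\dots,z_n$. Its off-diagonal coefficients, forcing terms and initial values are nonnegative. Hence all bodies remain in the cap $\{x:\tilde r^\top x\ge m\}$.

The cap contains the shortest arc between any two of its points that are not antipodal. By (2) and $\alpha\le\alpha_*$, the function $\Phi_r$, lifted to the cap, is convex along these arcs.

The two coupling terms of an edge move its endpoints toward each other along such an arc at equal speeds. They vanish if the endpoints are equal or antipodal. By convexity, their combined contribution to the derivative of $\Phi_r(x_i)+\Phi_r(x_j)$ is nonpositive. Summing over the edges and using (1), we obtain

$$
\frac{d}{dt}\sum_i\Phi_r(x_i)\le-e_r(y)^\top\omega.
$$

Together with (5), this makes $e_r(y)$ square integrable. Barbalat's lemma gives $y\to r$ as before. $\square$

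Thus Theorem 1(a) is false for every $\alpha\le\alpha_*$. Theorem 2 also separates the two tasks. On $SO(3)$, suppose that the operator is strictly passive with respect to a nondecreasing profile, such as $\psi(\theta)=\theta$. Then (18) is $\alpha$-navigable for every $\alpha<\pi$. For pointing on $S^2$, no profile takes it beyond $90^\circ$.

### 4.3 Failure with a Static Operator

The operator (8) is built to exploit the architecture. At large angles, a constant gain matrix can also cause failure. On $S^2$ with the sine error $e=y\times r$, consider

$$
\omega=\varepsilon e+a\,y\times e,\qquad \varepsilon>0,\quad a\ne0. \tag{19}
$$

In a frame attached to the display, this is a $2$-by-$2$ gain with diagonal entries $\varepsilon$ and off-diagonal entries $\pm a$. It is strictly passive, since $e^\top\omega=\varepsilon|e|^2$. With a stealthy display and $c>0$, it gives $\dot\theta=-c\varepsilon\sin\theta$. The reference is then reached from every initial direction except $-r$.

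**Proposition 1.** Consider the network (18) on $S^2$ with the operator (19). For every $a\ne0$ and all sufficiently small $\varepsilon>0$, the state $x_1=\dots=x_n=-r$ is locally exponentially stable.

*Proof.* The command contributes $\varepsilon P_yr+a\,y\times r$ to $\dot x_1$. Identify $r^\perp$ with $\mathbb C$ so that $v\mapsto v\times r$ is multiplication by $\mathrm j=\sqrt{-1}$. The linearization at $-r$ is

$$
\dot v=\{-\mathcal L+(\varepsilon+\mathrm ja)\,\mathrm{diag}(1,0,\dots,0)\}v,
$$

where $\mathcal L$ is the graph Laplacian.

For $\varepsilon=0$, an eigenpair $(\lambda,v)$ satisfies $\mathrm{Re}(\lambda)|v|^2=-v^{\mathsf H}\mathcal Lv$. If $\mathrm{Re}(\lambda)\ge0$, then $v$ is a nonzero constant vector. The second row gives $\lambda=0$, while the first gives $\lambda=\mathrm ja$, a contradiction. The matrix is therefore Hurwitz for $\varepsilon=0$, and hence for small $\varepsilon>0$. $\square$

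## 5. Conclusion

This paper determined the angle at which passivity-based navigation on $S^2$ and $SO(3)$ stops being compatible with feedback from the robots to the display. Up to that angle, connected networks with one accessible body work for every strictly passive operator. Beyond it, a smooth architecture satisfying Assumption 1 must be locally stealthy, and an analytic one works if and only if it is stealthy. Within this class, a design that is not locally stealthy needs more knowledge of the operator than strict passivity to handle larger errors.

The results do not cover communication delays or architectures that couple attitude with translation. For smooth architectures that are not analytic, stealth was proved only for commands of small total angle.
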